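# Temperature Design for Learning Log-Concave Densities of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of states of a Gibbs family records the weight of each energy level. We study how many samples are needed to learn it when the weights are log-concave and the learner chooses the sampling temperatures. Harris and Kolmogorov (2024) left a polynomial gap between the upper and lower bounds for this problem. We close it. With energies in $\{0,\dots,n\}$, log partition ratio at most $q$, relative accuracy $\varepsilon$ and rarity threshold $\delta$, the sample complexity is, up to logarithmic factors,
$$\frac1{\varepsilon^2}\left(\min\{q,n^2\}+\frac1\delta+\min\Big\{n,\frac{\sqrt q}{\varepsilon+\delta}\Big\}\right).$$
Neither earlier bound is tight, and the cost can grow as $\varepsilon^{-3}$. When every weight must be learned to relative error $\varepsilon$, the same algorithm is optimal up to logarithmic factors on each individual instance. We also show that fixing the temperatures in advance can be polynomially more expensive.

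## 1 Introduction

A Gibbs distribution gives each configuration a probability that is exponential in its energy. The total weight $c_x$ of the configurations with energy $x$ is called a *count*, and the vector of counts is the *density of states*. It determines the partition function and the law of the energy at every temperature. Learning it from samples is a basic task in approximate counting (Jerrum & Sinclair, 1989) and statistical physics (Wang & Landau, 2001).

As an example, consider $d$ modes that share indistinguishable quanta of energy, where each mode has a capacity of at most $M$. Let $c_x$ be the number of ways to place $x$ quanta. These counts are log-concave, as are the numbers of matchings of each size in a graph. There can be $dM$ energy levels, although the logarithm of the number of configurations is at most $d\ln(M+1)$. A single temperature reveals only a band of levels. The learner must therefore choose which temperatures to visit and how long to stay at each.

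Harris and Kolmogorov (2024) formalized this problem and solved it, up to logarithmic factors, for unrestricted counts. For log-concave counts, they point out that their bounds differ by an additive $\widetilde O(n/\varepsilon^2)$ when the number of levels is large. We determine the missing term. The table gives the bounds in units of $\varepsilon^{-2}$, without logarithms, with $A=\min\{q,n^2\}+1/\delta$.

| | General bound | $n=q^2,\ \varepsilon=q^{-1},\ \delta=q^{-5/4}$ |
|---|---|---|
| Earlier lower bound | $A$ | $q^{5/4}$ |
| Best earlier upper bound | $A+\min\{n,\sqrt q/\delta\}$ | $q^{7/4}$ |
| This paper (upper and lower) | $A+\min\{n,\sqrt q/(\varepsilon+\delta)\}$ | $q^{3/2}$ |

#### Summary of contributions.

Section 2 states the problem. Section 3 separates the cost of linking temperatures from the cost of resolving single levels, and measures each by an explicit function of the instance.

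In Section 4, we give a design that learns its temperatures and sample sizes from data. Its cost is the sum of these two quantities, up to logarithmic factors.

In Section 5, we prove two matching lower bounds. The first settles the worst-case question above. The second holds on every instance when relative accuracy is required at all levels.

In Section 6, we show that adaptivity is necessary for these rates.

## 2 Setting

An instance is a vector of positive counts $c_0,\dots,c_n$, with $n\ge2$. Its *slopes* are $b_y=\ln(c_{y-1}/c_y)$ for $1\le y\le n$. We assume *log-concavity*, which means $b_1\le\dots\le b_n$. We set $b_y=-\infty$ for $y\le0$ and $b_y=+\infty$ for $y>n$. For a real parameter $\beta$, which we call a temperature, let
$$Z(\beta)=\sum_xc_xe^{\beta x},\qquad \mu_\beta(x)=c_xe^{\beta x}/Z(\beta).$$

The learner knows $n$, an interval $B=[\beta_-,\beta_+]$ with $\beta_-<\beta_+$, and an integer $q\ge4$ that bounds the *log partition ratio* $\ln(Z(\beta_+)/Z(\beta_-))$. In each step it chooses $\beta\in B$, using its past observations, and receives a fresh sample from $\mu_\beta$.

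We write $p(\le x)$ and $p(\ge x)$ for the two tails of a distribution $p$. A level $x$ is *$t$-central* for $p$ if both tails are at least $t$.

### 2.1 Count Estimation

Counts are identifiable only up to scale, so the target is $\pi=\mu_{\beta_-}$. Let
$$\Delta(x)=\max_{\beta\in B}\mu_\beta(x)$$
be the highest rate at which level $x$ can be observed.

**Definition 1** (Count estimation; Harris & Kolmogorov, 2024). An output $(\hat\pi,u)$ is *valid* if, for every level $x$,
$$|\hat\pi(x)-\pi(x)|\le u(x)\le\varepsilon\,\pi(x)\big(1+\delta/\Delta(x)\big).$$
An algorithm is *correct* if, on every instance as above, it returns a valid output with probability at least $1-\gamma$.

Thus levels with $\Delta(x)\ge\delta$ are estimated to relative error $2\varepsilon$, and rarer levels less accurately. We take $\varepsilon,\gamma\in(0,1/2)$ and $\delta\in[0,1)$. The case $\delta=0$ asks for relative error $\varepsilon$ everywhere.

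### 2.2 Objective: Minimize the Number of Samples

For $\delta>0$, the *sample complexity* is the smallest worst-case expected number of samples of a correct algorithm. Harris and Kolmogorov (2024) prove that it is at most a constant times each of
$$\frac{\min\{(q+n)\ln n,\,n^2\}+1/\delta}{\varepsilon^2}\ln\frac{nq}\gamma,\qquad \frac{q\ln n+\sqrt{q\ln n}/\delta}{\varepsilon^2}\ln\frac q{\delta\gamma}.$$
Their lower bound is $\Omega(\varepsilon^{-2}(\min\{q,n^2\}+1/\delta)\ln(1/\gamma))$.

For $\delta=0$ the worst case is infinite, because a level can be arbitrarily rare. We then ask for the cost of each instance. All implied constants in this paper are absolute.

## 3 Error Decomposition and the Resolution–Coverage Tradeoff

For any temperature $\alpha$,
$$\pi(x)=\mu_\alpha(x)\cdot e^{(\beta_--\alpha)x}\frac{Z(\alpha)}{Z(\beta_-)}.\tag{1}$$
An estimate based on (1) has two sources of error: the partition ratio and the local probability $\mu_\alpha(x)$.

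### 3.1 Coverage

**Definition 2** (Coverage and windows). Let $F(x)=\sum_{y\le x}\Delta(y)$. The *coverage number* is $L=F(n)$. The *windows* are $W_j=\{x:j-1<F(x)\le j\}$ for $j=1,\dots,\lceil L\rceil$.

The number $L\ge1$ is the sum of Shtarkov (1987) for the family $(\mu_\beta)$. We will see that $O(L)$ temperatures suffice to observe every level at a constant fraction of its best rate.

**Proposition 1.** $L\le\min\{n+1,\ 2+\tfrac12\sqrt{q\ln n}\}$.

*Proof.* See Online Appendix A.2. ∎

### 3.2 Resolution–Coverage Tradeoff

Samples at neighboring levels are informative about $\mu_\alpha(x)$ as long as $\ln c$ is nearly linear. Pooling more levels covers more probability mass and lowers variance, but it blurs any bend in $\ln c$.

**Definition 3** (Resolution). The *pooling radius* $h(x)$ is the largest integer $k\ge1$ such that $k=1$ or $k(b_{x+3k}-b_{x-3k})\le\varepsilon$. The *usable mass* and the *resolution cost* are
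$$r(x)=\min\{h(x)\Delta(x),\ \mu_{\beta_-}(\le x),\ \mu_{\beta_+}(\ge x)\},\qquad S_\delta=\sum_j\max_{x\in W_j}\frac1{r(x)+\delta}.$$

The levels in a window share their samples, so each window pays only for its hardest level.

**Proposition 2.** For $\delta>0$,
$$S_\delta\le\frac3\delta+O\Big(\min\Big\{n,\frac L{\varepsilon+\delta}\Big\}\Big).$$
If $\mu_{\beta_-}(0)\ge1/2$ and $\mu_{\beta_+}(n)\ge1/2$, the bound holds without the first term, for every $\delta\ge0$.

*Proof.* See Online Appendix A.3. ∎

Near its median, a log-concave distribution varies by a factor of only $1+O(\varepsilon)$ across an interval of mass $\varepsilon$. The usable mass there is $\Omega(\varepsilon)$, however rare the individual levels are.

## 4 Temperature Design

The design has three steps. It does not need to know $L$, $h$ or $r$.

### 4.1 Choosing the Temperatures

Form a grid from $\beta_-$ and the points $\beta_+-j/(32n)$, $0\le j\le1024nq$, that lie in $B$. The first time a grid point is examined, draw $\lceil C\ln(nq/\gamma)\rceil$ pilot samples there, where $C$ is a large constant. Let $\hat D(\alpha,\beta)$ be the largest difference between the two empirical distribution functions.

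Start with $\alpha_0=\beta_-$. Given $\alpha_i<\beta_+$, proceed as follows.

- If $\hat D(\alpha_i,\beta_+)\le1/8$, set $\alpha_{i+1}=\beta_+$.
- Otherwise, bisect the grid between $\alpha_i$ and $\beta_+$ to find adjacent points $\beta<\beta'$ with $\hat D(\alpha_i,\beta)\le1/8<\hat D(\alpha_i,\beta')$. Set $\alpha_{i+1}=\beta'$.

Stop at $\alpha_T=\beta_+$. Write $\mu_i=\mu_{\alpha_i}$, and let $\hat\mu_i$ be its pilot estimate. Temperature $i$ is responsible for the levels
$$V_i=\{x:\ (i=0\text{ or }\hat\mu_i(\le x)\ge\tfrac14)\text{ and }(i=T\text{ or }\hat\mu_i(\ge x)\ge\tfrac14)\}.$$

### 4.2 Linking the Temperatures

We use the acceptance-ratio identity of Bennett (1976). Let $y_i$ be a median of $\hat\mu_i$, let $d_i=\alpha_{i+1}-\alpha_i$, and set
$$A_i=\mathbb E_{\mu_i}\min\{1,e^{d_i(X-y_i)}\},\qquad A_i'=\mathbb E_{\mu_{i+1}}\min\{1,e^{-d_i(X-y_i)}\}.$$
Then $Z(\alpha_{i+1})/Z(\alpha_i)=e^{d_iy_i}A_i/A_i'$. Estimate each expectation from $\lceil CT\varepsilon^{-2}\ln(2T/\gamma)\rceil$ fresh samples. Multiplying the ratios gives an estimate of every $Z(\alpha_i)/Z(\beta_-)$.

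### 4.3 Resolving the Levels

Fix $p=\mu_i$. For a level $x$ and an integer $k\ge2$, consider the five blocks $I_j=[x+jk,\,x+(j+1)k-1]$, $-2\le j\le2$, provided they lie in $[0,n]$. Define
$$\theta^+=\frac1k\ln\frac{p(I_{-1})}{p(I_{-2})},\qquad\theta^-=\frac1k\ln\frac{p(I_2)}{p(I_1)},\qquad G_k(\theta)=\sum_{j=0}^{k-1}e^{j\theta}.$$
As shown in Online Appendix A.4, log-concavity gives
$$\frac{p(I_0)}{G_k(\theta^+)}\le p(x)\le\frac{p(I_0)}{G_k(\theta^-)}.\tag{2}$$

In stage $s=1,2,\dots$, put $\rho=\varepsilon2^{-s/2}$ and draw $\lceil\rho^{-2}\ln(12(T+1)(n+1)^2s^2/\gamma)\rceil$ fresh samples, with empirical law $\hat p$. Bracket the mass of every interval $I$ by
$$\underline p(I)=\big(\sqrt{\hat p(I)}-\rho\big)_+^2,\qquad\overline p(I)=\big(\sqrt{\hat p(I)}+\rho\big)^2.$$
For each $k$ whose five lower brackets are positive, substitute the brackets into (2) in the direction that widens the interval. Intersect all these intervals with $[\underline p(\{x\}),\overline p(\{x\})]$, and call the result $[p^-(x),p^+(x)]$. Stop sampling at $\alpha_i$ once
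$$p^+(x)-p^-(x)\le\tfrac\varepsilon3\big(p^-(x)+\delta/5\big)\quad\text{for all }x\in V_i.\tag{3}$$

Finally, for each $x$ choose an $i$ with $x\in V_i$. Let $\hat\Gamma$ be the estimate of the factor multiplying $\mu_i(x)$ in (1). Output the midpoint and half-length of
$$\big[\,p^-(x)\hat\Gamma e^{-\varepsilon/16},\ p^+(x)\hat\Gamma e^{\varepsilon/16}\,\big].$$

**Proposition 3** (Cost of the design). On every instance and for every $\delta\in[0,1)$, with probability at least $1-\gamma$ the design returns a valid output after
$$O\left(\Big(\frac{L^2+S_\delta}{\varepsilon^2}+L\ln(nq)\Big)\ln\frac{nq\ln(3+S_\delta)}\gamma\right)$$
samples.

*Proof.* See Online Appendix A.4. ∎

Inserting Propositions 1 and 2, and aborting any run that exceeds the resulting budget, gives a worst-case guarantee.

**Corollary 1.** Let $\delta>0$ and $\ell=\min\{n,\sqrt{q\ln n}\}$. There is a correct algorithm that always uses
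$$O\left(\Big[\frac1{\varepsilon^2}\Big(\ell^2+\frac1\delta+\min\Big\{n,\frac\ell{\varepsilon+\delta}\Big\}\Big)+\ell\ln(nq)\Big]\ln\frac{nq}{\delta\gamma}\right)$$
samples.

## 5 Optimality of the Design

In Sections 5 and 6, we assume $\varepsilon\le1/10$, $\delta\le1/16$ and $\gamma\le1/20$.

### 5.1 Worst-Case Instances

**Proposition 4** (Worst-case lower bound). Let $\delta>0$ and
$$R=\min\{q,n^2\}+\frac1\delta+\min\Big\{n,\frac{\sqrt q}{\varepsilon+\delta}\Big\}.$$
For every correct algorithm there are an interval $B$ and an instance on which it draws $\Omega(R\varepsilon^{-2}\ln(1/\gamma))$ samples with probability at least $1/2$.

*Proof.* See Online Appendix A.6. ∎

The first two terms are due to Harris and Kolmogorov (2024). For the third, we take $\ln c$ piecewise linear with a corner every $w$ levels. When $w\le1/(20\varepsilon)$, the count at any one corner can be lowered by a factor $e^{-10\varepsilon}$ without violating log-concavity. The learner must therefore inspect every corner. Yet at any temperature, a sample lands on a corner with probability only $O(1/w)$.

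Together with Corollary 1, this gives our main result.

**Corollary 2** (Sample complexity). For $\delta>0$, the sample complexity of log-concave count estimation is $R\varepsilon^{-2}\ln(1/\gamma)$, up to factors polylogarithmic in $n$, $q$ and $1/\delta$.

### 5.2 Individual Instances

Worst-case bounds can be far from the cost of a given instance. For $\delta=0$, coverage and resolution determine that cost.

**Proposition 5** (Instance lower bound). Let $\delta=0$, and let $c$ be any instance with log partition ratio at most $q-1$. On $c$, every correct algorithm draws
$$\Omega\Big(\frac{L^2+S_0}{\varepsilon^2}\ln\frac1\gamma\Big)$$
samples with probability at least $1/2$.

*Proof.* See Online Appendix A.7. ∎

This matches Proposition 3 up to logarithmic factors, even against a correct algorithm tailored to $c$.

The saving over worst-case bounds can be exponential. For constant counts and $B=[-1,1]$, the log partition ratio is $n$, so the bounds in Section 2.2 are at least linear in $n$. Here every $\mu_\beta$ is monotone, so $\Delta(x)\le1/\min\{x+1,n-x+1\}$ and $L=O(\ln n)$. With $q=n+1$ and fixed $\varepsilon$ and $\gamma$, the design certifies all $n+1$ counts from $\operatorname{polylog}(n)$ samples.

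## 6 Discussion

Parallel implementations favor *non-adaptive* algorithms, which choose all $m$ sampling temperatures before seeing any data. For the partition ratio with real-valued energies, Guo et al. (2026) show that this restriction costs only a constant factor in the worst case when $\ln n\le q$. Counts behave differently.

**Proposition 6** (Non-adaptive designs). Let $w=\lfloor\min\{n/2,\ 1/(20(\varepsilon+\delta))\}\rfloor$. If $w\ge6$, every correct non-adaptive algorithm needs $m=\Omega(qw\varepsilon^{-2}\ln(1/\gamma))$ samples.

*Proof.* See Online Appendix A.8. ∎

For example, take $n=q$, $\varepsilon=\delta=1/q$ and constant $\gamma$. Our design uses $\widetilde O(q/\varepsilon^2)$ samples, whereas a fixed schedule needs $\Omega(q^2/\varepsilon^2)$.

## 7 Related work

The closest work is Harris and Kolmogorov (2024). We take from it the problem, identity (1), Lemma 1(b) below, and the plan of covering the levels by a few temperatures. Their algorithms estimate each $\mu_\alpha(x)$ by its empirical frequency, and use log-concavity to shorten the schedule. We also use it to pool levels, and we identify the instances on which pooling must fail.

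A longer line of work estimates the partition ratio alone (Štefankovič et al., 2009; Huber, 2015; Kolmogorov, 2018; Harris et al., 2026; Guo et al., 2026). Adaptive schedules of length about $\sqrt{q\ln n}$, found by bisection, originate with Štefankovič et al. Proposition 1 is a version of their bound for the coverage number.

Our local estimator belongs to shape-constrained inference. Confidence bands obtained from concavity appear in Dümbgen (2003) and, for log-concave densities, in Walther et al. (2022). Cube-root uniform rates for log-concave density estimation appear in Dümbgen and Rufibach (2009). Cai et al. (2013) study confidence intervals that are optimal for each individual convex function. These works take the sampling design as given. Here the learner allocates samples across a family of distributions, and the lower bounds must hold for every adaptive allocation. For that we use the change-of-measure method from best-arm identification (Kaufmann et al., 2016).

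## 8 Conclusion and Future Work

We have determined the sample complexity of learning a log-concave density of states, up to logarithmic factors. The cost splits into linking temperatures and resolving levels. Corners in the log counts make the second part larger than the earlier lower bound, while pooling makes it smaller than the earlier upper bound.

**Limitations.** Logarithmic gaps remain, and instance optimality is proved only for $\delta=0$. The design needs an upper bound $q$, although Proposition 3 depends on it only logarithmically. When $n=O(q)$, the earlier worst-case bounds were already tight up to logarithms. Our lower bounds concern learners that observe energies only.

**Future work.** Natural next steps are an instance-wise characterization for $\delta>0$, the number of adaptive rounds needed for the optimal rate, and the effect of stronger structure such as a real-rooted generating polynomial.

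# Online Appendix

## A Proofs

### A.1 Preliminary Lemmas

We write $\mathbb E_\beta$ for expectation under $\mu_\beta$, and $D(\alpha,\beta)$ for the total variation distance between $\mu_\alpha$ and $\mu_\beta$.

**Lemma 1** (Comparing temperatures). The following hold for all real temperatures.

(a) If $\alpha\ge\beta$, then $\mu_\alpha(x)/\mu_\beta(x)$ is nondecreasing in $x$. Hence $\mu_\alpha$ stochastically dominates $\mu_\beta$, and $D(\alpha,\beta)$ is the largest difference between their distribution functions.

(b) If $\alpha\ge\beta$, then $\mu_\alpha(x)\le\mu_\beta(x)/\mu_\beta(\ge x)$. If $\alpha\le\beta$, then $\mu_\alpha(x)\le\mu_\beta(x)/\mu_\beta(\le x)$.

(c) If $\beta_0<\dots<\beta_k$, then $\sum_x\max_i\mu_{\beta_i}(x)=1+\sum_{i<k}D(\beta_i,\beta_{i+1})$.

*Proof.* For (a), the ratio is proportional to $e^{(\alpha-\beta)x}$. For (b), $1/\mu_\alpha(x)\ge\sum_{y\ge x}(c_y/c_x)e^{\alpha(y-x)}$, and this sum is nondecreasing in $\alpha$. The other case is symmetric. For (c), $\ln\mu_\beta(x)$ is concave in $\beta$, so
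$$\max_i\mu_{\beta_i}(x)=\mu_{\beta_0}(x)+\sum_{i<k}\big(\mu_{\beta_{i+1}}(x)-\mu_{\beta_i}(x)\big)_+.$$
Sum over $x$. ∎

**Lemma 2** (Flatness). Let $p=\mu_\beta$ with $\beta\in\mathbb R$. Let $x$ be $t$-central for $p$, and put $\nu=p(x)/t$.

(a) The hazard $p(y)/p(\ge y)$ is nondecreasing, $p(y)/p(\le y)$ is nonincreasing, and $p(y)\le\nu$ for all $y$.

(b) Let $K\ge1$ be an integer with $K\nu\le1/16$. Then $[x-K,x+K]\subseteq[1,n-1]$. Every $y$ in this interval satisfies $|\beta-b_y|\le3\nu$ and $1/2\le p(y)/p(x)\le2$.

(c) $h(x)p(x)\ge\varepsilon t/96$.

*Proof.* The log ratios $a_y=\ln(p(y)/p(y-1))=\beta-b_y$ are nonincreasing.

(a) Each term of $p(\ge y)/p(y)=\sum_{j\ge0}p(y+j)/p(y)$ is nonincreasing in $y$. Thus for $y\le x$ we have $p(y)\le p(y)/p(\ge y)\le\nu$. The other side is symmetric.

(b) Comparing sums term by term gives $p(\le y-1)\le e^{-a_y}p(\le y)$ and $p(\ge y+1)\le e^{a_{y+1}}p(\ge y)$. Therefore, for $1\le y\le n-1$,
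$$e^{-a_y}\ge1-\frac{p(y)}{p(\le y)},\qquad e^{a_{y+1}}\ge1-\frac{p(y)}{p(\ge y)}.\tag{4}$$
Since $p(x)<t$, we have $1\le x\le n-1$. Applying (4) at $x$ and using the monotonicity of $a_y$ gives $p(y)\le p(x)(1-\nu)^{-|y-x|}$. This is at most $\frac87p(x)$ when $|y-x|\le2K$.

These levels have total mass at most $5K\cdot\frac87\nu t<t/2$. So mass at least $t/2$ lies beyond them on each side. In particular, they lie in $[1,n-1]$ and are $t/2$-central. Applying (4) at each of them gives $a_y\le3\nu$ and $a_{y+1}\ge-3\nu$. Hence $|a_y|\le3\nu$ for $|y-x|\le K$, and there $|\ln(p(y)/p(x))|\le3K\nu\le3/16$.

(c) Let $k=\lfloor\varepsilon/(48\nu)\rfloor$. If $k\ge1$, part (b) with $K=3k$ gives $k(b_{x+3k}-b_{x-3k})\le6k\nu\le\varepsilon$. So $h(x)\ge\max\{1,k\}\ge\varepsilon/(96\nu)$. ∎

Call $x$ a *bulk level* if $\mu_{\beta_-}(\le x)\ge1/2$ and $\mu_{\beta_+}(\ge x)\ge1/2$. A bulk level is $1/2$-central for $\mu_{\beta_x}$, where $\beta_x$ is the largest $\beta\in B$ with $\mu_\beta(\le x)\ge1/2$. Its *core* $\mathcal C_x$ is the interval of levels that are $1/4$-central for $\mu_{\beta_x}$. The core contains $x$ and has $\mu_{\beta_x}$-mass at least $1/2$.

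**Lemma 3** (Overlap of cores). At most three windows contain a non-bulk level. If at most one bulk level is selected from each window, every level lies in at most nine of their cores.

*Proof.* If $\mu_{\beta_-}(\le x)<1/2$, Lemma 1(b) gives $\Delta(y)\le2\mu_{\beta_-}(y)$ for $y\le x$, so $F(x)<1$. Similarly, $\mu_{\beta_+}(\ge x)<1/2$ implies $F(x)>L-1$. This proves the first claim.

For a bulk level $x$, Lemma 1(b) gives $\sum_{y\in\mathcal C_x}\Delta(y)\le4$. So $y\in\mathcal C_x$ implies $|F(x)-F(y)|\le4$, which leaves at most nine possible windows for $x$. ∎

### A.2 Proof of Proposition 1

The bound $L\le n+1$ is immediate. Let $z=\ln Z$, so that $z'$ and $z''$ are the mean and variance of $\mu_\beta$. Since $\mu_\beta(x)$ is unimodal in $\beta$, with derivative $(x-z')\mu_\beta(x)$,
$$L=1+\int_B\mathbb E_\beta(X-z')_+\,d\beta.$$
Where $z'\le1$, the integrand equals $\mathbb E_\beta(z'-X)_+=z'\mu_\beta(0)=-\partial_\beta\mu_\beta(0)$. This range contributes at most $1$. Where $z'>1$, the integrand is at most $\frac12\sqrt{z''}$. On that range, Cauchy–Schwarz gives
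$$\int\sqrt{z''}\le\Big(\int z'\Big)^{1/2}\Big(\int z''/z'\Big)^{1/2}\le\sqrt{q\ln n}.\qquad∎$$

### A.3 Proof of Proposition 2

Choose $x_j\in W_j$ minimizing $r$. By Lemma 3, the non-bulk choices contribute at most $3/\delta$. Under the extra hypothesis there are no such choices.

For a bulk level $x$, Lemma 2(c) at $\beta_x$ gives $r(x)\ge\varepsilon/192$. The bulk choices therefore contribute $O(L/(\varepsilon+\delta))$.

We also have $r(x)\ge\Delta(x)/2$. By Lemma 2(a), each atom of $\mu_{\beta_x}$ is at most $2\Delta(x)$, so $|\mathcal C_x|\ge1/(4\Delta(x))$. Hence $1/r(x)\le8|\mathcal C_x|$. By Lemma 3, the bulk choices contribute at most $72(n+1)$. ∎

### A.4 Proof of Proposition 3

**Step 1: the schedule.** By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over the grid, all pilot distribution functions are accurate to $1/64$ with probability at least $1-\gamma/3$. Condition on such a pilot. By Lemma 1(a), $|\hat D-D|\le1/32$.

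Adjacent grid points $\beta<\beta'$ satisfy $D(\beta,\beta')\le1/32$. Indeed, if $\beta'-\beta\le1/(32n)$, then $\mu_\beta\ge e^{-1/32}\mu_{\beta'}$ pointwise. Otherwise $\beta'=\beta_+-32q$. Convexity of $z=\ln Z$ then gives $z'(\beta')\le1/32$, so both distributions put mass at least $31/32$ on level $0$.

It follows that every step of the schedule has $D(\alpha_i,\alpha_{i+1})\le3/16$, and every step but the last has $D(\alpha_i,\alpha_{i+1})\ge3/32$. By Lemma 1(c), $T\le11L$. The pilot therefore costs $O(L\ln(nq)\ln(nq/\gamma))$ samples.

The sets $V_i$ have three properties.

(i) *They cover all levels.* If $\mu_0(\le x)<1/2$, then $x\in V_0$. Otherwise, take the largest $i$ with $\mu_i(\le x)\ge1/2$. Either $i=T$, or $\mu_i(\ge x)\ge\mu_{i+1}(\ge x)-3/16\ge5/16$. In both cases $x\in V_i$.

(ii) *Each of their levels is well sampled.* For $x\in V_i$, we have $\mu_i(\le x)\ge1/5$ unless $i=0$, and $\mu_i(\ge x)\ge1/5$ unless $i=T$. By Lemma 1(b), $\mu_i(x)\ge\Delta(x)/5$. Hence
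$$v_i(x):=\min\{h(x)\mu_i(x),\ \mu_i(\le x),\ \mu_i(\ge x)\}\ge r(x)/5.\tag{5}$$

(iii) *Each window meets $O(1)$ of them.* Suppose that $V_i$ and $V_{i'}$ meet $W_j$, with $i<i'$. By Lemma 1(b), $\max_{i\le l\le i'}\mu_l(y)$ is at most $5\mu_i(y)$ to the left of $W_j$ and at most $5\mu_{i'}(y)$ to the right. Its sum over $W_j$ is at most $2$. Lemma 1(c) now gives $1+\frac3{32}(i'-i-1)\le12$.

**Step 2: the partition ratios.** We have $A_i\ge\mu_i(\ge y_i)\ge1/4$ and $A_i'\ge\mu_{i+1}(\le y_i)\ge1/2-1/64-3/16\ge1/4$. The relative errors $\zeta_i,\zeta_i'$ of their estimates are thus independent averages of centered variables with range at most $4$.

For large $C$, Hoeffding's inequality shows that with probability at least $1-\gamma/3$, for all $i$,
$$|\zeta_i|,|\zeta_i'|\le\frac\varepsilon{64\sqrt T},\qquad\Big|\sum_{l<i}(\zeta_l-\zeta_l')\Big|\le\frac\varepsilon{32}.$$
Since $|\ln(1+\zeta)-\zeta|\le\zeta^2$ in this range, every $\ln(Z(\alpha_i)/Z(\beta_-))$ is estimated to within $\varepsilon/16$. This step costs $O(L^2\varepsilon^{-2}\ln(n/\gamma))$ samples.

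**Step 3: the local intervals.** We first verify (2), with $a_y=\alpha_i-b_y$. The ratio $p(I_{j+1})/p(I_j)$ is a weighted average of the numbers $\exp(a_{y+1}+\dots+a_{y+k})$, $y\in I_j$. Hence
$$a_{x+3k-1}\le\theta^-\le a_{x+k+1}\le a_{x-1}\le\theta^+\le a_{x-2k+1}.\tag{6}$$
All log ratios inside $I_0$ therefore lie in $[\theta^-,\theta^+]$, which gives (2).

Write $\mathrm{kl}$ for the binary relative entropy. Chernoff's bound and the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ show that, with $m$ samples,
$$\Pr\big[\,|\sqrt{\hat p(I)}-\sqrt{p(I)}|>\rho\,\big]\le2e^{-m\rho^2}.$$
By a union bound, all brackets at all temperatures and stages are correct with probability at least $1-\gamma/3$. Assume this event. Then $p(x)\in[p^-(x),p^+(x)]$ throughout.

We claim that the inequality in (3) holds at $x$ whenever $\rho^2\le\kappa_0\varepsilon^2\max\{\delta,v\}$, where $v=v_i(x)$ and $\kappa_0$ is a small constant.

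If $\delta\ge v$, the singleton bracket suffices. Its length is at most $4\rho\sqrt{\underline p(\{x\})}+4\rho^2\le\frac\varepsilon3(\underline p(\{x\})+\delta/5)$.

Suppose $v>\delta$. For small $\kappa_0$, every interval of mass at least $v/192$ satisfies $\ln(\overline p(I)/\underline p(I))\le\varepsilon/25$. Put $k=\lfloor v/(48p(x))\rfloor$. If $k\le1$, then $p(x)\ge v/96$ and the singleton bracket again suffices.

If $k\ge2$, apply Lemma 2(b) with $K=3k$ and $t$ equal to the smaller tail at $x$. All five blocks exist and have mass at least $kp(x)/2\ge v/192$. Since $k\le h(x)/48$, (6) gives $k(\theta^+-\theta^-)\le\varepsilon/48$. The function $\ln G_k$ is increasing and $k$-Lipschitz, so
$$\ln\frac{p^+(x)}{p^-(x)}\le5\cdot\frac\varepsilon{25}+\frac\varepsilon{48}\le\frac\varepsilon4.$$
As $e^{\varepsilon/4}-1\le\varepsilon/3$, the claim follows.

By (5), sampling at $\alpha_i$ ends by a stage $s$ with $2^s=O(\max_{x\in V_i}1/(r(x)+\delta))$. By (iii), these maxima sum to $O(S_\delta)$. Stage sizes grow geometrically, so this step costs $O(S_\delta\varepsilon^{-2}\ln(n\ln(3+S_\delta)/\gamma))$ samples.

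**Step 4: validity.** Let $\Gamma=\pi(x)/\mu_i(x)$. By Steps 2 and 3, the output interval contains $\pi(x)$. By (3) and (ii), its length is at most
$$\Gamma\big(p^+(x)e^{\varepsilon/8}-p^-(x)e^{-\varepsilon/8}\big)\le\varepsilon\Gamma\big(\mu_i(x)+\delta/5\big)\le\varepsilon\pi(x)\big(1+\delta/\Delta(x)\big).\qquad∎$$

### A.5 Tools for the Lower Bounds

All alternatives have the form $c'_y=c_ye^{-f(y)}$, so that $\mu'_\beta=\mu_\beta e^{-f}/\mathbb E_\beta e^{-f}$. Adding a constant to $f$ does not change $\mu'_\beta$. If $f\ge-1$, then
$$\mathrm{KL}(\mu_\beta\|\mu'_\beta)=\mathbb E_\beta f+\ln\mathbb E_\beta e^{-f}\le\mathbb E_\beta[f+e^{-f}-1]\le\mathbb E_\beta f^2.\tag{7}$$
If $f\ge0$, then by Jensen's inequality
$$-f(x)\le\ln\frac{\mu'_\beta(x)}{\mu_\beta(x)}\le-f(x)+\mathbb E_\beta f,\tag{8}$$
and the log partition ratio increases by at most $\mathbb E_{\beta_-}f$.

Call $c'$ *separated* from $c$ if some level has $\Delta(x),\Delta'(x)\ge\delta$ and $|\ln(\pi'(x)/\pi(x))|\ge5\varepsilon$. Since $\ln\frac{1+2\varepsilon}{1-2\varepsilon}<5\varepsilon$, no output is then valid for both instances.

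**Lemma 4** (Weighted alternatives). Let $c^1,\dots,c^J$ be instances separated from $c$. Suppose that weights $\omega_j\ge0$ satisfy $\sum_j\omega_j\mathrm{KL}(\mu_\beta\|\mu^j_\beta)\le1$ for all $\beta\in B$. Then on $c$, every correct algorithm draws at least $\frac15\ln(1/\gamma)\sum_j\omega_j$ samples with probability at least $1/2$.

*Proof.* Let $m$ be the smallest integer such that the algorithm halts within $m$ samples on $c$ with probability at least $1/2$. Truncate the run at $m$ samples. The event that it has halted with an output valid for $c$ has probability at least $1/2-\gamma$ under $c$, and at most $\gamma$ under $c^j$.

Let $\beta_s$ be the temperatures queried in the truncated run. The chain rule and data processing give
$$\mathbb E_c\sum_s\mathrm{KL}(\mu_{\beta_s}\|\mu^j_{\beta_s})\ge\big(\tfrac12-\gamma\big)\ln\tfrac1\gamma-\ln2\ge\tfrac15\ln\tfrac1\gamma.\tag{9}$$
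Multiply by $\omega_j$ and sum over $j$. The left side is then at most $m$. By minimality, the algorithm draws at least $m$ samples with probability at least $1/2$. ∎

### A.6 Proof of Proposition 4

It suffices to prove the bound for each term of $R$. For an integer $1\le w\le n/2$, define
$$N=\min\{\lfloor\sqrt{q/2}\rfloor,\ \lfloor n/w\rfloor-1\},\qquad B=[0,N/w],\qquad b_y=\lceil y/w\rceil/w.$$
The corners are $x_j=jw$ for $1\le j\le N$.

At $\beta=j/w$, the distribution is constant on $[x_j-w,x_j]$ and decays at rate at least $1/w$ on both sides. Hence
$$\Delta(x_j)\ge\mu_{j/w}(x_j)\ge\frac1{3w+1}\ge\frac1{4w}.\tag{10}$$
In particular, $Z(N/w)\le4w\,c_{x_N}e^{N^2}$. The counts decrease, so $Z(0)\ge w\,c_{x_N}$. The log partition ratio is therefore at most $N^2+\ln4\le q-1/2$.

**The third term.** Take $w=\lfloor\min\{n/2,1/(20(\varepsilon+\delta))\}\rfloor$. If $w<6$, the third term is $O(\min\{n,\sqrt q\})$ and is dominated by the first. So assume $w\ge6$.

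Fix $\beta$ and $j$. If $\beta\le j/w$, the $w$ levels ending at $x_j$ each have mass at least $\mu_\beta(x_j)$. Otherwise, the $w$ levels starting at $x_j$ each have mass at least $\mu_\beta(x_j)/e$. Thus
$$\mu_\beta(x_j)\le\frac ew\,\mu_\beta(\{y:|y-x_j|<w\}),\qquad\sum_j\mu_\beta(x_j)\le\frac{2e}w.\tag{11}$$

Define $c^j$ by $f=10\varepsilon\mathbf 1_{\{x_j\}}$. This raises $b_{x_j}$ and lowers $b_{x_j+1}$ by $10\varepsilon$ each. Their original gap is $1/w\ge20\varepsilon$, so $c^j$ is log-concave.

By (11), $\mathbb E_{\beta_-}f\le5\varepsilon$, so the log partition ratio of $c^j$ is at most $q$. By (8) and (10), $\pi(x_j)$ falls by a factor of at least $e^{5\varepsilon}$, while $\Delta(x_j)$ stays at least $1/(4ew)\ge\delta$. Hence $c^j$ is separated from $c$.

By (7) and (11), $\sum_j\mathrm{KL}(\mu_\beta\|\mu^j_\beta)\le200e\,\varepsilon^2/w$ for every $\beta$. Lemma 4 gives the lower bound $\Omega(Nw\varepsilon^{-2}\ln(1/\gamma))$. Finally,
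$$Nw=\Omega(\min\{n,w\sqrt q\})=\Omega\big(\min\{n,\sqrt q/(\varepsilon+\delta)\}\big).$$

For completeness, we also prove the two known terms. In both cases $f$ is linear and increasing. It therefore preserves log-concavity and, by Lemma 1(a), does not increase the partition ratio.

**The first term.** Take $w=1$ and $f(y)=10\varepsilon y/N$. Levels $0$ and $N$ have $\Delta\ge1/4$ and $\Delta'\ge1/(4e)\ge\delta$. Since $f(N)-f(0)=10\varepsilon$, one of them witnesses separation. As $b_y=y$, we have $\mathbb E_\beta(X-\lfloor\beta\rfloor)^2=O(1)$. Applying (7) to $f-f(\lfloor\beta\rfloor)$ bounds the divergence by $O(\varepsilon^2/N^2)$. Apply Lemma 4 and use $N^2=\Omega(\min\{q,n^2\})$.

**The second term.** Take $B=[-1,0]$, $c_y=(4\delta)^y$ and $f(y)=10\varepsilon y$. On $B$ we have $\mathbb E_\beta X\le1/2$ and $\mathbb E_\beta X^2=O(\delta)$, so the log partition ratio is at most $1/2$. Also $\Delta(1)\ge3\delta$. By (8), level $1$ witnesses separation. By (7), the divergence is $O(\varepsilon^2\delta)$. Apply Lemma 4. ∎

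### A.7 Proof of Proposition 5

**Part 1: the coverage term.** We construct a gradual perturbation that preserves log-concavity. For $1\le y\le n$, define
$$g_y^+=\min_{1\le j\le y}\Big(\frac1{y-j+1}+b_y-b_j\Big),\qquad g_y^-=\min_{y\le j\le n}\Big(\frac1{j-y+1}+b_j-b_y\Big).$$
Let $g_y=\max\{g_y^+,g_y^-\}\le1$. From the definitions, $b_y-g_y^+$ and $b_y+g_y^-$ are nondecreasing in $y$, and $g_1^+=g_n^-=1$.

*Lower bound on $g_y$.* Let $k=\lceil1/g_y\rceil$. The minimizing indices above are at distance at least $k-1$ from $y$. So all $b_j$ with $|j-y|\le k-1$ lie within $g_y$ of $b_y$.

If $\beta\ge b_y$, the $k$ levels starting at $y$ each have mass at least $\mu_\beta(y)/e$. Otherwise the same holds for the $k$ levels ending at $y$. Hence $\Delta(y)\le e/k\le eg_y$, and $L\le1+e\sum_yg_y\le4\sum_yg_y$. We can therefore choose a sign such that $\phi(x)=\sum_{y=1}^xg_y^\pm$ satisfies $\phi(n)\ge\max\{1,L/8\}$.

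*Upper bound on $g_y$.* Choose $\alpha\in\mathbb R$ with $\mu_\alpha(\ge y)=1/2$. Each $x\in\{y-1,y\}$ is $1/2$-central for $\mu_\alpha$. Put $\nu=2\mu_\alpha(x)$ and $K=\lfloor1/(16\nu)\rfloor$. If $K\ge1$, Lemma 2(b) gives $g_y\le1/K+6\nu\le38\nu$. If $K=0$, then $g_y\le1<16\nu$. Thus
$$g_y\le76\min\{\mu_\alpha(y-1),\mu_\alpha(y)\}.\tag{12}$$

*Concentration of $\phi$.* Fix $\beta$, and let $M$ be a median of $\mu_\beta$. If $y>M$, the temperature $\alpha$ in (12) is at least $\beta$. Lemma 1(b) then gives $\mu_\beta(y-1)/\mu_\beta(\ge y-1)\ge g_y/76$, so
$$\mu_\beta(\ge y)\le e^{-g_y/76}\mu_\beta(\ge y-1).$$
If $y\le M$, then $\alpha\le\beta$, and in the same way $\mu_\beta(\le y-1)\le e^{-g_y/76}\mu_\beta(\le y)$. Multiplying these inequalities gives $\Pr_\beta[|\phi(X)-\phi(M)|\ge a]\le2e^{-a/76}$ for $a>0$. Hence $\mathbb E_\beta(\phi(X)-\phi(M))^2=O(1)$.

*The alternative.* Let $\eta=10\varepsilon/\phi(n)\le1$, and put $c'=ce^{\pm\eta\phi}$ with the chosen sign. Its slopes $b\mp\eta g^\pm$ are a convex combination of two nondecreasing sequences, so $c'$ is log-concave. Its log partition ratio is at most $q-1+10\varepsilon\le q$. The ratio $\pi(n)/\pi(0)$ changes by a factor $e^{10\varepsilon}$, so $c'$ is separated from $c$.

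Applying (7) after centering at $M$ bounds the divergence by $O(\eta^2)=O(\varepsilon^2/L^2)$. Lemma 4 gives the lower bound $\Omega(L^2\varepsilon^{-2}\ln(1/\gamma))$.

**Part 2: the resolution term.** For non-bulk levels, set $\mathcal C_x=\{0,\dots,n\}$.

**Lemma 5** (Local alternatives). There is a constant $r_0>0$ with the following property. If $r(x)\le r_0$, there is an $f\ge0$ such that $ce^{-f}$ is log-concave, $f(x)=10\varepsilon$, and
$$\mathbb E_\beta f^2=O\big(\varepsilon^2r(x)\,\mu_\beta(\mathcal C_x)\big)\quad\text{for all }\beta\in B.$$

*Proof of Lemma 5.* Let $t=\min\{1/2,\mu_{\beta_-}(\le x),\mu_{\beta_+}(\ge x)\}$. Put $\kappa=10^{-4}$ and $r_0=\kappa/4$. If $x$ is a bulk level, let $p=\mu_{\beta_x}$. Otherwise, let $p$ be the endpoint distribution whose tail equals $t$. In each case $x$ is $t$-central for $p$.

**Case (1): $h(x)\Delta(x)\le\kappa t$.** Here $r(x)=h(x)\Delta(x)$. Put $k=h(x)+1$, $K=23k$ and $I=[x-K,x+K]$. By Lemma 2(b), $I\subseteq[1,n-1]$ and
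$$p(I)\le6K\Delta(x)\le276\,r(x)\le1/64.$$

On $I$, let $\psi$ be the difference between $\ln c$ and its chord across $I$. Set $\psi=0$ elsewhere. Since $h(x)$ is maximal, $b_{x+3k}-b_{x-3k}>\varepsilon/k$. Therefore
$$2\psi(x)=\sum_{l=1}^K(b_{x+l}-b_{x-l+1})\ge(K-3k)\frac\varepsilon k=20\varepsilon.$$
Set $f=10\varepsilon\psi/\psi(x)$. Then $\ln c-f$ is a convex combination of the concave sequences $\ln c$ and $\ln c-\psi$. On $I$, the function $\psi$ is concave and nonnegative, so $\psi\le2\psi(x)$. Hence $0\le f\le20\varepsilon\mathbf 1_I$.

It remains to bound $\mu_\beta(I)$. Suppose that $\beta\in B$ is below the temperature of $p$. Then $p\ne\mu_{\beta_-}$, so $p(\le x)\ge1/2$. The part $E$ of $\mathcal C_x$ to the left of $I$ thus has $p(E)\ge1/2-1/64-1/4\ge1/8$. By Lemma 1(a), $\mu_\beta(I)/p(I)\le\mu_\beta(E)/p(E)$. Hence
$$\mu_\beta(I)\le8\,p(I)\,\mu_\beta(\mathcal C_x).$$
The same bound holds by symmetry above the temperature of $p$, and trivially at that temperature. This proves the claim in Case (1).

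**Case (2): $h(x)\Delta(x)>\kappa t$.** Here $t\le r(x)/\kappa\le1/4$, so $x$ is not a bulk level. By symmetry, assume $p=\mu_{\beta_+}$ and $t=p(\ge x)$. Let $H=p(x)/t$, $k=\lceil1/(2H)\rceil$ and
$$f(y)=10\varepsilon\,(y-x+k)_+/k.$$
This function is convex, so $ce^{-f}$ is log-concave.

The hazard of $p$ is at most $H$ to the left of $x$ and at least $H$ to the right. Since $(k-1)H<1/2\le kH$, we obtain
$$p(\ge x-k+1)\le2t,\qquad p(\ge x+jk)\le te^{-j/2}\quad(j\ge0).$$
Thus $\mathbb E_pf^2\le100\varepsilon^2t\big(2+\sum_{j\ge0}(j+2)^2e^{-j/2}\big)=O(\varepsilon^2r(x))$. Since $f$ is nondecreasing, Lemma 1(a) extends this bound to all $\beta\in B$. ∎

Decrease $r_0$ so that Lemma 5 gives $\mathbb E_\beta f\le(\mathbb E_\beta f^2)^{1/2}\le5\varepsilon$. By (8), each alternative is then separated from $c$ and has log partition ratio at most $q$.

In each window choose a level $x_j$ minimizing $r$, and retain those with $r(x_j)\le r_0$. By Lemma 3, $\sum_j\mu_\beta(\mathcal C_{x_j})\le12$ for every $\beta$. By (7), Lemma 4 therefore applies with weights $\omega_j=\Omega(1/(\varepsilon^2r(x_j)))$. The discarded windows contribute at most $\lceil L\rceil/r_0$ to $S_0$, so we obtain the lower bound
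$$\Omega\big((S_0-\lceil L\rceil/r_0)_+\,\varepsilon^{-2}\ln(1/\gamma)\big).$$
Since $L\ge1$, the larger of this bound and the bound in Part 1 is $\Omega((L^2+S_0)\varepsilon^{-2}\ln(1/\gamma))$. ∎

### A.8 Proof of Proposition 6

Let $J=\lfloor q/4\rfloor$ and $B=[0,J/w]$. For $1\le j\le J$, define $c^j$ by the slopes
$$b_y=\begin{cases}j/w,&y\le w,\\(j+1)/w,&w<y\le2w,\\J/w+1,&y>2w.\end{cases}$$
On $B$ the mean is at most $2w+1$, so the log partition ratio is at most $3J\le q-1$. As in (10), $\Delta(w)\ge1/(4w)$. The counts decrease, so $\pi(w)\le1/2$. As in Appendix A.6, multiplying the count at level $w$ by $e^{-10\varepsilon}$ gives an instance $\tilde c^j$ separated from $c^j$.

Put $\tau=\beta w-j$. If $\tau\le0$, each level in $[0,w/2]$ has mass at least $e^{|\tau|/2}\mu^j_\beta(w)$. If $\tau>0$, each level in $[3w/2,2w]$ has mass at least $e^{\tau/2-1}\mu^j_\beta(w)$. Thus $\mu^j_\beta(w)\le(2e/w)e^{-|\beta w-j|/2}$. By (7),
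$$\sum_{j=1}^J\mathrm{KL}(\mu^j_\beta\|\tilde\mu^j_\beta)=O(\varepsilon^2/w)\quad\text{for every }\beta\in B.$$

The temperatures of a non-adaptive algorithm have the same law on every instance. Summing (9) over the $J$ pairs $(c^j,\tilde c^j)$ therefore gives $m\cdot O(\varepsilon^2/w)\ge\frac J5\ln(1/\gamma)$. ∎
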